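# Universal consistency of regression estimates in case of vanishing measurement errors of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is to be estimated from a sample whose independent variables are recorded with arbitrary errors. All that is known about the errors is that their average size tends to zero. We determine when consistent estimation is possible without smoothness assumptions. Some information on the design distribution is indispensable. Given this information, the regression function can be estimated if and only if the residual variance can. If the conditional distribution of the response ranges over a closed family, this is the case if and only if no member of the family is a mixture of members with different means. Among one-parameter natural exponential families only the two-point families fail. The positive results are obtained with a least squares neural network estimate whose Lipschitz constant is chosen from the data. The price of not knowing the size of the errors is shown to be of exact order $n^{-1/2}$ for normal noise with known variance, $\log\log n/\log n$ for normal noise with unknown variance, and $1$ for binary responses.

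*AMS classification:* Primary 62G08; secondary 62G20, 62G35.

*Key words and phrases:* adaptation, measurement error, mixtures, neural networks, residual variance, universal consistency.

## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$ with values in $\mathbb R^d\times\mathbb R$ and $\mathbf EY^2<\infty$. Write $m(x)=\mathbf E\{Y|X=x\}$ for the regression function and $L^*=\mathbf E|m(X)-Y|^2$ for the residual variance. An estimate $m_n$ is judged by its $L_2$ error

$$\|m_n-m\|^2=\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

Stone (1977) found estimates whose expected $L_2$ error tends to zero for every distribution of $(X,Y)$. Many others are described in Györfi et al. (2002).

Kohler and Mehnert (2009) studied data

$$\bar{\mathcal D}_n=\{(\bar X_{1,n},Y_1),\dots,(\bar X_{n,n},Y_n)\}$$

in which each $X_i$ is replaced by an arbitrary random vector $\bar X_i=\bar X_{i,n}$. The measurement errors may be biased, and they may depend on each other and on the responses. For least squares neural network estimates with inner weights bounded by $\alpha_n$, they showed that the usual error bound grows by a multiple of $\alpha_n\log(n)^2$ times the average measurement error. Their result therefore covers errors which vanish faster than a sequence fixed in advance. They left the data-dependent choice of $\alpha_n$ as an open problem.

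We ask a more basic question. Put

$$\delta_n=\frac1n\sum_{i=1}^n\min\{\|X_i-\bar X_{i,n}\|_2,1\}\tag{1}$$

and call the errors *vanishing* if $\mathbf E\delta_n\to0$. *Is it enough for consistency to know that the errors vanish, without knowing how fast?*

Minimax theory for perturbed samples, as in Zhu, Jiao and Steinhardt (2022) and Chao and Dobriban (2023), concerns finite-dimensional parameters or given smoothness classes. Peng and Yang (2025) and Zheng, Xu and Yang (2026) perturb the point of prediction instead of the sample. Closest to our question are two negative results. Morvai, Kulkarni and Nobel (1999) showed that no estimate is consistent for all individual data sequences with convergent empirical distributions, although a known bound on the variation of $m$ restores consistency. Hable and Christmann (2011, 2013) showed that universal consistency conflicts with qualitative robustness. These results suggest a negative answer. We will see that it is negative for binary responses but positive for many other standard models, and we locate the boundary exactly.

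Vanishing errors can conceal the distribution of $X$, and this alone prevents consistency, even for noiseless responses (Theorem 3). So we assume that an i.i.d. *reference sample* $X_1',\dots,X_n'$ is available. It is independent of all $X_i$, $\bar X_{i,n}$ and $Y_i$, and its distribution $\nu$ satisfies

$$\kappa^{-1}\cdot\nu\le\mathbf P_X\le\kappa\cdot\nu\tag{2}$$

for a known $\kappa\ge1$. It could consist of the points at which predictions are wanted. If $X$ has a density on the unit cube with known positive lower and upper bounds, it can simply be simulated.

We call an estimate $m_n$ *stably consistent* for a class of distributions if $\mathbf E\|m_n-m\|^2\to0$ for every distribution in the class, every $\nu$ satisfying (2) and all vanishing errors. For an estimate $v_n$ of $L^*$ the same term means that $\mathbf E|v_n-L^*|\to0$ in all these situations.

We show that $m$ has a stably consistent estimate exactly when $L^*$ has one. For classes defined by a closed family of conditional distributions of $Y$, we turn this into a necessary and sufficient condition on the family. We also choose the Lipschitz constant of a neural network estimate from the data, and we determine the cost of this choice in three models.

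The idea is the following. By moving the $X_i$ slightly, one can sort neighboring observations according to their responses, so that noise looks like a rapidly oscillating signal. Such a signal explains more of the variance of $Y$ than $m$ does, and hence knowledge of $L^*$ exposes it. For a function with small Lipschitz constant, the excess of its empirical risk over $L^*$ is a reliable measure of its distance from $m$. We accept a steeper function only if it stays within about this distance of each of the less steep candidates.

This rule is related to the discrepancy principle of Morozov (1966), and to the method of Lepskii (1990) in the reversed form of Liu and Gao (2019). Our negative results use oscillating functions and a diagonal argument, as do those of Morvai, Kulkarni and Nobel (1999).

### 1.1 Notation

We write $\|x\|_2$ for the Euclidean norm and $x^{(1)}$ for the first component of $x$, and we set $\varrho(x,z)=\min\{\|x-z\|_2,1\}$. The norm $\|f\|_{BL}$ is the smallest $\alpha$ such that $|f(x)|\le\alpha$ and $|f(x)-f(z)|\le\alpha\varrho(x,z)$ for all $x,z$. Furthermore,

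$$\|f\|_n^2=\frac1n\sum_{i=1}^n|f(X_i')|^2,$$

and $T_\beta z$ is the point of $[-\beta,\beta]$ closest to $z$. The total variation distance is $TV(P,Q)=\sup_A|P(A)-Q(A)|$.

The set $\mathcal M$ of probability measures on $\mathbb R$ carries the weak topology. Its subspace of measures with finite second moment is $\mathcal M_2$, and $\theta(K)$ is the mean of $K\in\mathcal M_2$. We say that $X$ is *uniform* if it is uniformly distributed on $[0,1)^d$.

### 1.2 Outline

Section 2 introduces the estimate. The results are stated in Section 3 and proved in Section 4, with one auxiliary proof deferred to the appendix.

## 2 Definition of the estimate

Let $\sigma(x)=1/(1+e^{-x})$. For $n\ge3$ and $1\le k\le n$ set

$$\beta_n=c_1\log(n),\qquad p_n(k)=c_2\cdot\frac{k\,\beta_n^4\log(n)}{n},$$

where $c_1\ge1$ and $c_2$ is a sufficiently large constant depending only on $d$. We use the truncated networks

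$$\mathcal F_{k,n}=\Big\{T_{\beta_n}\Big(w_0+\sum_{j=1}^kw_j\,\sigma(a_j^Tx+b_j)\Big):\ a_j\in\mathbb R^d,\ b_j,w_j\in\mathbb R,\ \sum_{j=0}^k|w_j|\le n\Big\}$$

and the empirical risk

$$\bar R_n(f)=\frac1n\sum_{i=1}^n|f(\bar X_i)-T_{\beta_n}Y_i|^2.$$

Let $\mathcal Q_n=\{2^0,2^1,\dots,2^n\}$. For $\alpha\in\mathcal Q_n$ consider all pairs $(k,f)$ with $k\le n$, $f\in\mathcal F_{k,n}$ and $\|f\|_{BL}\le\alpha$. Among them choose $(k_\alpha,m_{n,\alpha})$, as a measurable function of $\bar{\mathcal D}_n$, such that

$$S_\alpha=\bar R_n(m_{n,\alpha})+p_n(k_\alpha)\tag{3}$$

is within $1/n$ of the infimum.

Let $v_n$ be an estimate of $L^*$, to be specified later, and put $D_\alpha=\max\{S_\alpha-v_n,0\}$. Let $\hat\alpha$ be the largest $\alpha\in\mathcal Q_n$ with

$$\|m_{n,\alpha}-m_{n,\gamma}\|_n^2\le32\,\kappa\,D_\gamma\quad\text{for all }\gamma\in\mathcal Q_n,\ \gamma<\alpha.\tag{4}$$

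The value $\alpha=1$ always qualifies. The estimate is $m_n=m_{n,\hat\alpha}$. From now on $m_n$ denotes this estimate, and $\hat m_n$ denotes an arbitrary one.

## 3 Main results

For $\mathcal K\subseteq\mathcal M_2$ let $\mathcal P(\mathcal K)$ be the class of all distributions with $\mathbf EY^2<\infty$ for which the conditional distribution of $Y$ given $X$ lies in $\mathcal K$ almost surely. Neither the distribution of $X$ nor the smoothness of $m$ is restricted.

We call $\mathcal K$ *rigid* if every probability measure $\pi$ on $\mathcal K$ satisfies

$$\int K\,\pi(dK)\in\mathcal K\quad\Longrightarrow\quad\theta\text{ is constant }\pi\text{-almost surely}.$$

**Theorem 1** *Let $\mathcal K$ be a nonempty closed subset of $\mathcal M_2$.*

*a) If $\mathcal K$ is rigid, then $m_n$ is stably consistent for $\mathcal P(\mathcal K)$ for a suitable $v_n$.*

*b) If $\mathcal K$ is not rigid, then no estimate is stably consistent for $\mathcal P(\mathcal K)$. More precisely, there are $s>0$ and a distribution in $\mathcal P(\mathcal K)$, with $X$ uniform and independent of $Y$, for which the following holds with $\nu=\mathbf P_X$. Suppose that $\hat m_n$ is consistent on error-free data for all distributions in $\mathcal P(\mathcal K)$ with uniform $X$. Then there are integers $j_n\to\infty$ and errors with $\|X_i-\bar X_{i,n}\|_2\le1/j_n$ such that*

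$$\mathbf E\|\hat m_n-m\|^2\to s^2.$$

**Corollary 1** *Let $\mathcal K$ consist of the distributions $K_t(dy)=e^{ty-\psi(t)}\mu(dy)$, where $\mu$ is not a point mass and $t$ ranges over a nondegenerate compact interval in the interior of the natural parameter set. A stably consistent estimate for $\mathcal P(\mathcal K)$ exists if and only if the support of $\mu$ has at least three points.*

**Proof.** The set $\mathcal K$ is compact. If $K_{t_0}=\int K_t\,\pi(dt)$, then the continuous function

$$h(y)=\int e^{(t-t_0)y-\psi(t)+\psi(t_0)}\,\pi(dt)$$

equals $1$ on the support of $\mu$. Unless $\pi$ is concentrated at $t_0$, the function $h$ is strictly convex and takes this value at most twice. So three support points imply rigidity. With two support points, $\mathcal K$ is a line segment whose endpoints have different means, and it is not rigid. $\square$

**Remark 1.** The normal distributions with mean in $[-1,1]$ and variance in $[1,2]$ do not form a rigid family. Let $W$ be a Brownian motion, and let $\zeta$ be the minimum of $1$ and its exit time from $(-1,1)$. Conditioning $W_2$ on the path up to time $\zeta$ represents $N(0,2)$ as a mixture of the distributions $N(W_\zeta,2-\zeta)$. Hence heteroscedastic normal regression admits no stably consistent estimate. If the unknown variance does not depend on $x$, one does exist, by Theorem 2 and Lemma 5 below.

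The next theorem applies to arbitrary classes of distributions.

**Theorem 2** *a) Assume $\mathbf EY^2<\infty$ and (2). If $\mathbf E\delta_n\to0$ and $\mathbf E|v_n-L^*|\to0$, then $\mathbf E\|m_n-m\|^2\to0$.*

*b) A class of distributions with $\mathbf EY^2<\infty$ admits a stably consistent estimate of $m$ if and only if it admits a stably consistent estimate of $L^*$.*

**Remark 2.** Suppose that $\operatorname{Var}(Y|X)=q_0+q_1m(X)+q_2m(X)^2$ with known coefficients and $q_2\ne-1$. Since $\mathbf Em(X)^2=\mathbf EY^2-L^*$, the estimate

$$v_n=\frac1{1+q_2}\cdot\frac1n\sum_{i=1}^n(q_0+q_1Y_i+q_2Y_i^2)\tag{5}$$

is unbiased for $L^*$, and measurement errors do not affect it. This covers noise with known variance and the exponential families of Morris (1982), among them the Poisson, gamma and binomial families. The one exception is the Bernoulli family, for which $q_2=-1$.

If a conditionally independent replicate $Y_i'$ of each response is observed, then $v_n=\sum_i(Y_i-Y_i')^2/(2n)$ works for every distribution.

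We call the errors *nondifferential* if $(\bar X_{i,n})_{i\le n}$ and $(Y_i)_{i\le n}$ are conditionally independent given $(X_i)_{i\le n}$. For such errors no condition on the responses is needed, but the reference sample still cannot be dropped.

**Theorem 3** *a) There is a choice of $v_n$ such that $\mathbf E\|m_n-m\|^2\to0$ for all distributions with $\mathbf EY^2<\infty$, all $\nu$ satisfying (2) and all vanishing nondifferential errors.*

*b) Let $K_0,K_1\in\mathcal M_2$ have different means. No estimate based on $\bar{\mathcal D}_n$ alone is consistent for all distributions in $\mathcal P(\{K_0,K_1\})$ and all vanishing nondifferential errors.*

We return to arbitrary errors and consider rates of convergence. The benchmark is

$$B_n=\min_{1\le k\le n}\ \inf_{f\in\mathcal F_{k,n},\ \|f\|_{BL}\le2^n}\Big(\|f-m\|^2+p_n(k)+\beta_n\,(1+\|f\|_{BL})\,\mathbf E\delta_n\Big).$$

**Theorem 4** *Assume (2) and*

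$$\mathbf E\exp(2|Y|/c_1)\le c_3.\tag{6}$$

*Then, for all $n\ge3$ and all measurement errors,*

$$\mathbf E\|m_n-m\|^2\le c_4\,\kappa^2\Big(B_n+\mathbf E|v_n-L^*|+\frac{c_5}{\sqrt n}\Big),$$

*where $c_4$ is an absolute constant and $c_5$ depends only on $c_1$ and $c_3$.*

**Remark 3.** If $\alpha_n\ge1$, a network with $\sum_{j=0}^k|w_j|\le\beta_n$ and $\|a_j\|_2\le\alpha_n$ has $\|f\|_{BL}\le\alpha_n\beta_n$. So for large $n$ the benchmark is at most a constant times the bound in Theorem 1 of Kohler and Mehnert (2009), simultaneously for all $1\le\alpha_n\le2^n/\beta_n$. Up to its last two terms, Theorem 4 thus attains their bound for the best $\alpha_n$. Their independence assumption on the two halves of the sample is not needed.

If $\delta_n$ were observed, these two terms could be avoided. By (8) and (10) below, choosing $\alpha$ to minimize $S_\alpha+4\alpha\beta_n\delta_n$ would give an expected error of order $B_n$.

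Neither term can be removed in general when $\delta_n$ is unknown. To make this precise, let $X$ be uniform, let $\nu=\mathbf P_X$ and $\kappa=1$, and fix any $\lambda\ge c_4$. For a class $\mathcal P$ define

$$\Pi_n(\mathcal P)=\inf_{\hat m_n}\ \sup\big(\mathbf E\|\hat m_n-m\|^2-\lambda B_n\big),$$

where the supremum extends over all distributions in $\mathcal P$ and all measurement errors. We take $c_1$ so large that (6) holds uniformly over the class.

**Theorem 5** *a) Let the conditional distribution of $Y$ range over one of these families: normal with fixed variance, Poisson, gamma or negative binomial with fixed shape, or binomial with a fixed number $N\ge2$ of trials. Let $m$ take values in a fixed nondegenerate compact interval in the interior of the set of possible means. Then $\Pi_n\asymp n^{-1/2}$.*

*b) Let $Y=m(X)+\epsilon$ with $|m|\le1$, where $\epsilon$ is independent of $X$ and centered normal with unknown variance in $[1,2]$. Then $\Pi_n\asymp\log\log n/\log n$.*

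*c) For the class of all distributions with $Y\in\{0,1\}$ we have $\Pi_n\asymp1$.*

## 4 Proofs

We begin with a deterministic lemma on the rule (4).

**Lemma 1** *Let $g,g_0,\dots,g_N$ be elements of a space with seminorm $|\cdot|$, and let $A>0$ and $D_0,\dots,D_N\ge0$. Let $\hat l$ be the largest $l$ such that $|g_l-g_j|^2\le8AD_j$ for all $j<l$. Suppose that some $l^*$ and $\rho$ satisfy*

$$D_{l^*}\le\rho\qquad\text{and}\qquad|g_j-g|^2\le A(D_j+\rho)\quad(j\le l^*).$$

*Then $|g_{\hat l}-g|^2\le18A\rho$.*

**Proof.** Let $l$ be the smallest index with $D_l\le\rho$. Then $l\le l^*$ and $|g_l-g|^2\le2A\rho$. For $j<l$ we have $\rho<D_j$, so $|g_j-g|^2$ and $|g_l-g|^2$ are both at most $2AD_j$. This gives $|g_l-g_j|^2\le8AD_j$, and hence $\hat l\ge l$. Consequently $|g_{\hat l}-g_l|^2\le8AD_l\le8A\rho$, and the triangle inequality finishes the proof. $\square$

Nothing is assumed about the candidates beyond $l^*$. In our application these are the networks which the measurement errors may have ruined.

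Put $Z=T_{\beta_n}Y$, $Z_i=T_{\beta_n}Y_i$ and

$$\Delta_\alpha=\frac{2\alpha}{n}\sum_{i=1}^n\varrho(X_i,\bar X_i)\big(\min\{\alpha,\beta_n\}+|Z_i|\big),\qquad r_n=\sqrt{\frac{\mathbf EZ^4}{n}}+\sqrt{\mathbf EY^2\cdot\mathbf E|Y-Z|^2}.$$

**Lemma 2** *Assume $\mathbf EY^2<\infty$ and (2). Let $k\le n$, $\alpha\in\mathcal Q_n$ and $f\in\mathcal F_{k,n}$ with $\|f\|_{BL}\le\alpha$. Then, with an absolute constant $c_6$,*

$$\mathbf E\|m_n-m\|^2\le c_6\kappa^2\big(\|f-m\|^2+p_n(k)+\mathbf E\Delta_\alpha+\mathbf E|v_n-L^*|+r_n\big).$$

**Proof.** Write $\tilde m(x)=\mathbf E\{Z|X=x\}$ and $R_n(g)=\frac1n\sum_i|g(X_i)-Z_i|^2$.

*Step 1: the error-free sample.* Theorem 11.4 in Györfi et al. (2002), with $\epsilon=1/2$, states that for $t>0$

$$\begin{aligned}&\mathbf P\big\{\exists g\in\mathcal F_{k,n}:\|g-\tilde m\|^2-2(R_n(g)-R_n(\tilde m))\ge t\big\}\\&\qquad\le14\sup_{x_1^n}\mathcal N_1\Big(\frac t{80\beta_n},\mathcal F_{k,n},x_1^n\Big)\exp\Big(-\frac{nt}{5136\beta_n^4}\Big),\end{aligned}\tag{7}$$

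where $\mathcal N_1$ is the empirical $L_1$ covering number. The covering bound for networks in Chapter 16 of that book (Lemma 16.6 and the proof of Theorem 16.1) gives

$$\mathcal N_1(1/n,\mathcal F_{k,n},x_1^n)\le n^{c_7k}\qquad(k\le n),$$

with $c_7$ depending only on $d$. Here we use that truncation does not increase covering numbers.

Let $U$ be the smallest nonnegative number such that

$$\|g-\tilde m\|^2\le2\big(R_n(g)-R_n(\tilde m)+p_n(l)\big)+U\quad\text{for all }l\le n,\ g\in\mathcal F_{l,n}.\tag{8}$$

Take $c_2\ge2568(c_7+3)$. Applying (7) with $t=u+2p_n(l)$ and summing over $l$, we obtain

$$\mathbf P\{U>u\}\le\exp\Big(-\frac{nu}{5136\beta_n^4}\Big)\sum_{l\ge1}14\,n^{-3l}.$$

The sum is less than $1$, so $\mathbf EU\le5136\beta_n^4/n\le p_n(1)$.

*Step 2: the reference sample.* A random variable $W\in[0,b]$ satisfies

$$\mathbf Ee^{W/b}\le e^{2\mathbf EW/b}\qquad\text{and}\qquad\mathbf Ee^{-W/b}\le e^{-\mathbf EW/(2b)}$$

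by convexity. Hence, for the mean $\bar W$ of $n$ independent copies, each of the events $\{\bar W>2\mathbf EW+u\}$ and $\{\mathbf EW>2\bar W+u\}$ has probability at most $e^{-nu/(2b)}$.

We apply this conditionally on $\bar{\mathcal D}_n$ to $W=|m_{n,\gamma}(X_1')-\tilde m(X_1')|^2$ with $b=4\beta_n^2$. By (2) and a union bound, there is a random variable $U'\ge0$ with

$$\mathbf EU'\le\frac{8\beta_n^2}{n}\big(1+\log(2n+2)\big)\le p_n(1)$$

such that, for all $\gamma\in\mathcal Q_n$,

$$\|m_{n,\gamma}-\tilde m\|_n^2\le2\kappa\|m_{n,\gamma}-\tilde m\|^2+U',\qquad\|m_{n,\gamma}-\tilde m\|^2\le\kappa\big(2\|m_{n,\gamma}-\tilde m\|_n^2+U'\big).\tag{9}$$

*Step 3: the selection rule.* Factoring a difference of squares shows that

$$|\bar R_n(g)-R_n(g)|\le\Delta_\alpha\le4\alpha\beta_n\delta_n\quad\text{whenever }|g|\le\beta_n,\ \|g\|_{BL}\le\alpha.\tag{10}$$

Set $\eta=|v_n-R_n(\tilde m)|$ and $\rho=D_\alpha+\Delta_\alpha+\eta+U+U'$. For $\gamma\le\alpha$, (8) and (10) give

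$$\|m_{n,\gamma}-\tilde m\|^2\le2\big(S_\gamma+\Delta_\alpha-R_n(\tilde m)\big)+U\le2(D_\gamma+\Delta_\alpha+\eta)+U.$$

By (9) it follows that $\|m_{n,\gamma}-\tilde m\|_n^2\le4\kappa(D_\gamma+\rho)$. Lemma 1 with $A=4\kappa$ yields $\|m_n-\tilde m\|_n^2\le72\kappa\rho$. A second application of (9) gives

$$\|m_n-\tilde m\|^2\le145\,\kappa^2\rho.$$

*Step 4: expectations.* By the definition of $S_\alpha$ and (10),

$$D_\alpha\le|R_n(f)-R_n(\tilde m)|+p_n(k)+\frac1n+\Delta_\alpha+\eta.$$

The difference $R_n(f)-R_n(\tilde m)$ is an average of i.i.d. terms with mean $\|f-\tilde m\|^2$ and second moment at most $16\beta_n^2\|f-\tilde m\|^2$. Therefore

$$\mathbf E|R_n(f)-R_n(\tilde m)|\le2\|f-\tilde m\|^2+4\beta_n^2/n.$$

Next, $R_n(\tilde m)$ has mean $\tilde L=\mathbf E|Z-\tilde m(X)|^2$ and variance at most $16\,\mathbf EZ^4/n$. Since conditional expectation is an orthogonal projection,

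$$\|m-\tilde m\|^2\le\mathbf E|Y-Z|^2\le r_n\qquad\text{and}\qquad|\tilde L-L^*|\le2\sqrt{\mathbf EY^2\cdot\mathbf E|Y-Z|^2}.$$

Thus $\mathbf E\eta\le\mathbf E|v_n-L^*|+4r_n$. Inserting these bounds into $\mathbf E\rho$ and passing from $\tilde m$ to $m$ proves the lemma. $\square$

**Proof of Theorem 4.** By (6), $\mathbf EY^4$ is bounded in terms of $c_1$ and $c_3$, and

$$\mathbf E|Y-Z|^2\le e^{-\beta_n/c_1}\,\mathbf E\{Y^2e^{|Y|/c_1}\}\le2c_1^2c_3/n.$$

Hence $r_n\le c_5/\sqrt n$. Given $f$ with $\|f\|_{BL}\le2^n$, choose $\alpha\in\mathcal Q_n$ with $\|f\|_{BL}\le\alpha\le2(1+\|f\|_{BL})$, and apply Lemma 2 and (10). $\square$

**Proof of Theorem 2.** a) Networks with one hidden layer and activation $\sigma$ are dense in $L_2(\mu)$ for every finite measure $\mu$ on $\mathbb R^d$ (Hornik (1991)). A fixed network $f$ with $k$ neurons lies in $\mathcal F_{k,n}$ for large $n$, and $\|f\|_{BL}\le\alpha$ for a fixed power $\alpha$ of two. We have $r_n\to0$ and, by the Cauchy–Schwarz inequality,

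$$\mathbf E\Delta_\alpha\le2\alpha^2\,\mathbf E\delta_n+2\alpha\sqrt{\mathbf EY^2\cdot\mathbf E\delta_n}\to0.$$

Lemma 2 gives $\limsup_n\mathbf E\|m_n-m\|^2\le c_6\kappa^2\|f-m\|^2$, which can be made arbitrarily small.

b) One implication follows from a). For the other, apply a stably consistent estimate of $m$ to the first $\lfloor n/2\rfloor$ points of both samples, and call the result $\hat m$. Treating even and odd $n$ separately, we see that $\mathbf E\|\hat m-m\|^2\to0$. Let $|\cdot|_n$ be the empirical $L_2$ norm of the remaining reference points. Then $\mathbf E|\hat m-m|_n^2\to0$ by (2).

Let $g_1,g_2,\dots$ list every network with rational weights infinitely often, and put

$$a_l=\Big(\frac1n\sum_{i=1}^n|g_l(\bar X_i)-Y_i|^2\Big)^{1/2},\qquad b_l=\sqrt\kappa\,|g_l-\hat m|_n,\qquad J_l=\Big[a_l-b_l-\frac1l,\ a_l+\frac1l\Big].$$

Fix $l$. Since $\|g_l\|_{BL}<\infty$, we have $a_l\to(L^*+\|g_l-m\|^2)^{1/2}$ in probability. Also $b_l$ converges in probability to a number between $\|g_l-m\|$ and $\kappa\|g_l-m\|$. Hence $J_l$ contains $\sqrt{L^*}$ with probability tending to one. Its limiting length is at most $\kappa\|g_l-m\|+2/l$, which is arbitrarily small for suitable $l$.

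Take the largest $l\le n$ for which $J_1\cap\dots\cap J_l$ is nonempty, and let $t_n$ be the right endpoint of this intersection. Then $t_n\to\sqrt{L^*}$ in probability. The sequence $v_n=\min\{t_n^2,\frac1n\sum_iY_i^2\}$ is uniformly integrable and $L^*\le\mathbf EY^2$, so $\mathbf E|v_n-L^*|\to0$. $\square$

In general $L^*$ is not a continuous function of the distribution (cf. Wu and Verdú (2012)). The next lemma shows that rigidity makes it continuous. It is a version of the principle that weak convergence to extreme points is strong convergence (Visintin (1984)).

**Lemma 3** *Let $\mathcal K$ be rigid and closed in $\mathcal M_2$. Let $P,P_1,P_2,\dots\in\mathcal P(\mathcal K)$ satisfy $P_j\to P$ weakly and $\int y^2\,dP_j\to\int y^2\,dP$. Then $L^*(P_j)\to L^*(P)$.*

**Proof.** Let $(\xi_j,\eta_j)$ have distribution $P_j$. Let $G_j$ be the conditional distribution of $\eta_j$ given $\xi_j$, regarded as a random element of the Polish space $\mathcal M$. The sets $\{K:\int y^2\,dK\le t\}$ are compact and $\mathbf E\int y^2\,dG_j$ is bounded, so the sequence $(\xi_j,G_j,\eta_j)$ is tight. It suffices to consider a subsequence which converges in distribution to some $(\xi,G,\eta)$. Then $(\xi,\eta)$ has distribution $P$.

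For bounded continuous $\phi$ and $h$, the identity

$$\mathbf E\{\phi(\xi_j,G_j)\,h(\eta_j)\}=\mathbf E\Big\{\phi(\xi_j,G_j)\int h\,dG_j\Big\}$$

passes to the limit. So $G$ is the conditional distribution of $\eta$ given $(\xi,G)$, and in particular $G\in\mathcal M_2$ almost surely. By the portmanteau theorem, $G$ lies almost surely in the closure of $\mathcal K$ in $\mathcal M$. Hence $G\in\mathcal K$ almost surely.

Let $\pi_x$ be the conditional distribution of $G$ given $\xi=x$. The mixture $\int K\,\pi_x(dK)$ is the conditional distribution of $\eta$ given $\xi=x$, so it lies in $\mathcal K$ for almost all $x$. Rigidity now gives $\theta(G)=\mathbf E\{\eta|\xi\}$ almost surely.

Finally, $\theta_t(K)=\int T_ty\,K(dy)$ is bounded and continuous, so $\mathbf E\theta_t(G_j)^2\to\mathbf E\theta_t(G)^2$. The $\eta_j^2$ are uniformly integrable, and therefore

$$\sup_j\mathbf E|\theta(G_j)-\theta_t(G_j)|^2\le\sup_j\mathbf E|\eta_j-T_t\eta_j|^2\to0\qquad(t\to\infty).$$

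The same holds for $G$ and $\eta$. We conclude that

$$L^*(P_j)=\mathbf E\eta_j^2-\mathbf E\theta(G_j)^2\to\mathbf E\eta^2-\mathbf E\theta(G)^2=L^*(P).\qquad\square$$

The lower bounds rest on the sorting described in the introduction. Let $(K_u)_{u\in[0,1)}$ be a measurable family in $\mathcal M_2$ with $K=\int_0^1K_u\,du\in\mathcal M_2$, and let $K'\in\mathcal M_2$. Put

$$s^2=\int_0^1|\theta(K_u)-\theta(K')|^2\,du,\qquad\tau=\int_0^1TV(K_u,K')\,du.$$

For $j\in\mathbb N$ define a distribution $P^{(j)}$ as follows: $X$ is uniform, and given $X$ the response has distribution $K_u$, where $u$ is the fractional part of $jX^{(1)}$. Its regression function $m^{(j)}$ satisfies $\|m^{(j)}-\theta(K')\|=s$.

**Lemma 4** *Let $X$ be uniform, and let $Y$ be independent of $X$ with distribution $K'$. There are measurement errors with $\|X_i-\bar X_i\|_2\le1/j$ and $\mathbf E\delta_n\le3\tau/j$ such that the distribution of $\bar{\mathcal D}_n$ is within total variation distance $TV(K^{\otimes n},K'^{\otimes n})$ of that of an i.i.d. sample from $P^{(j)}$.*

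**Proof.** Disintegrate $du\,K_u(dy)=K(dy)\,q_y(du)$. Write $X^{(1)}=(I+W)/j$ with $I=\lfloor jX^{(1)}\rfloor$. Generate $\bar W$ from $(W,Y)$ and independent randomness so that, given $Y=y$, the pair $(W,\bar W)$ is a maximal coupling of the uniform distribution and $q_y$. Define $\bar X$ by replacing $W$ with $\bar W$. Do this independently for all observations.

If $Y$ had distribution $K$, then $(\bar X,Y)$ would have distribution $P^{(j)}$, and we would have

$$\mathbf P\{\bar W\ne W\}=TV\big(du\,K_u(dy),\ du\,K(dy)\big)=\int_0^1TV(K_u,K)\,du\le2\tau,$$

because $TV(K,K')\le\tau$. Replacing $K$ by $K'$ as the distribution of $Y$ changes this probability by at most $\tau$. It changes the distribution of the data by at most $TV(K^{\otimes n},K'^{\otimes n})$. $\square$

**Proof of Theorem 1.** a) On the distributions on $\mathbb R^{d+1}$ with $\int y^2\,dP<\infty$ consider

$$\operatorname{dist}(P,Q)=\sup_{\|h\|_{BL}\le1}\Big|\int h\,d(P-Q)\Big|+\Big|\int y^2\,d(P-Q)\Big|.$$

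This metric is separable, and it metrizes the convergence assumed in Lemma 3. Fix a dense sequence $Q_1,Q_2,\dots$ in $\mathcal P(\mathcal K)$. Let $\bar P_n$ be the empirical distribution of $\bar{\mathcal D}_n$, and let $\hat P_n$ be the first of $Q_1,\dots,Q_n$ with minimal distance from $\bar P_n$. Set

$$v_n=\min\Big\{L^*(\hat P_n),\ \frac1n\sum_{i=1}^nY_i^2\Big\}.$$

Let $P\in\mathcal P(\mathcal K)$ be the true distribution. The empirical distribution of the error-free sample converges to $P$ almost surely, and its distance from $\bar P_n$ is at most $\delta_n$. Hence

$$\operatorname{dist}(\hat P_n,P)\le2\operatorname{dist}(\bar P_n,P)+\min_{l\le n}\operatorname{dist}(Q_l,P)\to0$$

in probability. Lemma 3 and uniform integrability give $\mathbf E|v_n-L^*|\to0$, and Theorem 2 a) applies.

b) Let $\pi$ violate the definition of rigidity. Represent it as the image of Lebesgue measure under a measurable map $u\mapsto K_u$ from $[0,1)$ to $\mathcal K$, and take $K'=K\in\mathcal K$. Then $s>0$, and every $P^{(j)}$ belongs to $\mathcal P(\mathcal K)$.

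Let $e_{n,j}$ be the expected $L_2$ error of $\hat m_n$ on error-free data from $P^{(j)}$. By assumption $e_{n,j}\to0$ for each $j$. So $e_{n,j_n}\to0$ if $j_n\to\infty$ sufficiently slowly.

Now use the distribution and the errors of Lemma 4 with $j=j_n$. The data are distributed exactly as a sample from $P^{(j_n)}$, and the reference sample is uniform in both cases. Thus $\mathbf E\|\hat m_n-m^{(j_n)}\|^2\to0$. The true regression function is the constant $\theta(K)$, whose distance from $m^{(j_n)}$ is $s$. $\square$

**Proof of Theorem 3.** a) We use a difference-based estimate of $L^*$; see Devroye et al. (2003) for related estimates without measurement errors. Choose $\lfloor n/2\rfloor$ disjoint pairs $\{i,l\}$ which minimize $\sum\varrho(\bar X_i,\bar X_l)$, breaking ties by a fixed rule. With sums extending over these pairs, put

$$v_n=\frac1n\sum(Y_i-Y_l)^2,\qquad C_n=\frac1n\sum\varrho(X_i,X_l).$$

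We first show that $\mathbf EC_n\to0$. For any pairing, replacing the $\bar X_i$ by the $X_i$ changes the cost divided by $n$ by at most $\delta_n$. Partition a ball of $\mathbf P_X$-measure at least $1-\varepsilon$ into $N$ sets of diameter at most $\varepsilon$, and compare with a pairing which matches the $X_i$ within these sets as far as possible. This gives $\mathbf EC_n\le2\mathbf E\delta_n+2\varepsilon+N/n$, as required.

Next let $\xi=T_tY-\mathbf E\{T_tY|X\}$ and $\tilde Y=f(X)+\xi$ with $\|f\|_{BL}<\infty$. Define $\tilde v_n$ like $v_n$, with $\tilde Y_i$ in place of $Y_i$. Since $f$ and $\xi$ are bounded,

$$\tilde v_n=\frac1n\sum_{i=1}^n\xi_i^2-\frac2n\sum\xi_i\xi_l+O\Big(C_n+\frac1n\Big).$$

The errors are nondifferential, so given all $X_i$ and $\bar X_i$ the products $\xi_i\xi_l$ are independent and centered. Thus $\tilde v_n\to\mathbf E\xi^2$ in $L_1$. Moreover,

$$\mathbf E|\sqrt{v_n}-\sqrt{\tilde v_n}|^2\le2\,\mathbf E|Y-\tilde Y|^2,\qquad|\sqrt{L^*}-\sqrt{\mathbf E\xi^2}|^2\le\mathbf E|Y-\tilde Y|^2.$$

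The right-hand sides are arbitrarily small for suitable $f$ and $t$. Hence $\sqrt{v_n}\to\sqrt{L^*}$ in $L_2$, and Theorem 2 a) applies.

b) Let $A\subset[0,1]$ be closed and nowhere dense, with Lebesgue measure $1/2$. Let $X$ be uniform, and let $Y$ have conditional distribution $K_1$ if $X^{(1)}\in A$ and $K_0$ otherwise. For $j\in\mathbb N$ put $I=\lfloor jX^{(1)}\rfloor$. Define $\bar X$ by replacing $X^{(1)}$ with $I/j$ if $X^{(1)}\in A$, and with $(I+W)/j$ otherwise, where $W$ is independent and uniform on $(0,1)$. These errors are nondifferential and bounded by $1/j$.

Given $\bar X$, the response has distribution $K_1$ if $j\bar X^{(1)}$ is an integer and $K_0$ otherwise. So the distribution of $(\bar X,Y)$ again lies in $\mathcal P(\{K_0,K_1\})$. Since $A$ is closed and nowhere dense, the distribution of $\bar X$ dominates a positive multiple of $\mathbf P_X$.

Consistency on error-free samples of $(\bar X,Y)$ therefore implies $\mathbf E\|\hat m_n-\theta(K_0)\|^2\to0$ for each $j$, and hence along some sequence $j_n\to\infty$. For the corresponding vanishing errors,

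$$\mathbf E\|\hat m_n-m\|^2\to\frac12|\theta(K_1)-\theta(K_0)|^2>0.\qquad\square$$

The rate in the last lemma was found by Kotekal (2024) for the normal means model. A short proof for our setting is given in the appendix.

**Lemma 5** *In the model of Theorem 5 b) there is an estimate $v_n$, depending only on $Y_1,\dots,Y_n$, such that $\mathbf E|v_n-L^*|=O(\log\log n/\log n)$ uniformly over the model.*

**Proof of Theorem 5.** The upper bounds in a) and b) follow from Theorem 4, with $v_n$ taken from (5) and from Lemma 5, respectively. In c) the constant estimate $1/2$ gives $\Pi_n\le1/4$.

For the lower bounds we use Lemma 4 with $j=\lceil n^{1/3}\rceil$. In each case $u\mapsto K_u$ will be a step function with $r=O(\log n)$ steps and bounded means, and both $P^{(j)}$ and the distribution in Lemma 4 will belong to the class.

First consider $P^{(j)}$ without errors. We can write

$$m^{(j)}(x)=w_0+\sum_lw_lI_{\{x^{(1)}\ge t_l\}}$$

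with at most $jr$ terms and, for large $n$, $\sum_{l\ge0}|w_l|\le n$. The function $\sigma(n^4(x^{(1)}-t_l))$ differs from the $l$-th indicator by at most $n^{-2}$ in the norm $\|\cdot\|$. So there is an $f\in\mathcal F_{jr,n}$ with $\|f-m^{(j)}\|\le1/n$ and $\|f\|_{BL}\le n^5$. Hence $B_n=O(n^{-2/3}\log(n)^6)$.

For the distribution and the errors of Lemma 4, a constant $f$ gives $B_n=O(p_n(1)+\beta_n\tau/j)$.

Every function $g$ satisfies $\|g-m^{(j)}\|^2+\|g-\theta(K')\|^2\ge s^2/2$. Integrating this for $g=\hat m_n$ with respect to the common part of the two data distributions, we get

$$\Pi_n\ge\frac{s^2}4\big(1-TV(K^{\otimes n},K'^{\otimes n})\big)-O\big(n^{-2/3}\log(n)^6+\tau\,n^{-1/3}\log(n)\big).\tag{11}$$

a) Let $K'$ be a member of the family whose mean is interior to the given interval. The nearby members have densities $h_t(y)=e^{ty-\psi(t)}$ with respect to $K'$. Let $K_u$ have density $h_t$ for $u<1/2$ and $h_{-t}$ otherwise.

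The map $t\mapsto h_t$ into $L_2(K')$ is twice continuously differentiable near $0$, and $\psi''(0)>0$. Therefore $s^2\asymp t^2$, $\tau=O(t)$ and

$$\chi^2(K,K')=\int\Big|\frac{h_t+h_{-t}}2-1\Big|^2dK'=O(t^4).$$

Take $t=c_8n^{-1/4}$ with a small $c_8>0$. Then

$$4\,TV(K^{\otimes n},K'^{\otimes n})^2\le(1+\chi^2(K,K'))^n-1\le1.$$

The first term of (11) is of order $n^{-1/2}$, and the second is $o(n^{-1/2})$.

b) We match moments by Gauss quadrature, as in Wu and Yang (2020). Let $r=\lceil2\log n/\log\log n\rceil$ and $s^2=1/(4r)$. The $r$-point Gauss quadrature of $N(0,s^2)$ is a probability measure with the same moments as $N(0,s^2)$ up to order $2r-1$. Its atoms lie in $[-1,1]$, because the zeros of the Hermite polynomial $He_r$ lie in $[-2\sqrt r,2\sqrt r]$.

Let $a(u)$ be its quantile function, and take $K_u=N(a(u),1)$ and $K'=N(0,1+s^2)$. Then $\int a(u)^2du=s^2$, in agreement with the earlier meaning of $s$.

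Let $\mu_l$ and $\mu_l'$ be the moments of the quadrature and of $N(0,s^2)$. They satisfy $\mu_l^2\le1$ and $(\mu_l')^2\le s^{2l}\,l!$. The densities of $K$ and $K'$ with respect to $N(0,1)$ are $\sum_l\mu_lHe_l/l!$ and $\sum_l\mu_l'He_l/l!$. By orthogonality,

$$4\,TV(K,K')^2\le\sum_{l\ge2r}\frac{(\mu_l-\mu_l')^2}{l!}\le2\sum_{l\ge2r}\Big(\frac1{l!}+\frac1{(4r)^l}\Big)\le8\Big(\frac e{2r}\Big)^{2r}=n^{-4+o(1)}.$$

So $TV(K^{\otimes n},K'^{\otimes n})\le n\,TV(K,K')\to0$, and (11) gives $\Pi_n\ge(1-o(1))/(16r)$.

c) Let $K_u$ be the point mass at $0$ for $u<1/2$ and at $1$ otherwise, and let $K'=K$. Then (11) gives $\Pi_n\ge1/16-o(1)$. $\square$

## A Proof of Lemma 5

We remove a normal component from the moments of $Y$, an idea which goes back to Lindsay (1989). Let $N$ be standard normal and independent of $X$, let $r=\lceil\log n/(4\log\log n)\rceil$, and define

$$H_v(y)=\mathbf E(y+\mathrm i\sqrt vN)^{2r}=\sum_{l=0}^r\binom{2r}{2l}(2l-1)!!\,(-v)^l\,y^{2r-2l}.$$

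Put $M_n(v)=\frac1n\sum_iH_v(Y_i)$ and $M(v)=\mathbf EH_v(Y)$. Let $v_n$ be the smallest $v\in[1,2]$ with $M_n(v)\le2$, and let $v_n=2$ if there is none.

For independent standard normal $N_1,N_2$, all moments of $N_1+\mathrm iN_2$ of positive order vanish. Hence, for $v\le L^*$,

$$M(v)=\mathbf E\big(m(X)+\sqrt{L^*-v}\,N\big)^{2r}.$$

In particular $M(L^*)\le1$. All terms in the binomial expansion of $M(v)$ are nonnegative, so for $v\le L^*-9/r$

$$M(v)\ge(L^*-v)^r\,(2r-1)!!\ge(9/r)^r(r/e)^r>3.$$

On the event $\sup_{v\in[1,2]}|M_n(v)-M(v)|\le1$ we therefore have $L^*-9/r\le v_n\le L^*$.

It remains to bound the probability of the complement. We have $(\mathbf EY^{4r})^{1/(4r)}\le1+\sqrt{8r}\le4\sqrt r$, and $(2l-1)!!\,v^l\le(4r)^l$ for $v\le2$. Bounding each empirical moment through its variance gives

$$\mathbf E\sup_{v\in[1,2]}|M_n(v)-M(v)|\le\frac1{\sqrt n}\sum_{l=0}^r\binom{2r}{2l}(4r)^l(16r)^{r-l}\le\frac{(64r)^r}{\sqrt n}=n^{-1/4+o(1)}.$$

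Since $|v_n-L^*|\le1$ always holds, Markov's inequality yields $\mathbf E|v_n-L^*|\le9/r+n^{-1/4+o(1)}$. $\square$
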